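# Confidence regions from finitely many X-rays: the gain from randomization and from a second scan

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest width of a uniform confidence region for an image f on the unit disc when M line integrals can be observed. The image lies in a Hölder ball of known order β > 0, and the data carry Gaussian noise of known level 0 ≤ σ ≤ √M/2. The optimal width is of the order of the white noise rate plus a sampling term which depends on how the lines may be selected. For the best fixed design this term is of order $M^{-\beta^2/(2\beta+1)}$. Up to logarithmic factors, it is $M^{-\beta(2\beta+2)/(4\beta+5)}$ for the best random design drawn in advance, and $M^{-\beta/2}$ for the best randomized sequential design. The last exponent, which is also that of direct point sampling, is attained by an explicit scan in two stages. Thus, for noise-free data, line integrals are as informative as point values up to logarithms if randomization and feedback are combined, and polynomially less informative if either is missing.

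*Key words:* Confidence bands, Inverse problems, Optimal design, Radon transform, Sequential sampling

*AMS subject classification:* Primary 62G15; Secondary 62L05, 44A12, 65R10.

## 1 Introduction

Computerized tomography (CT) recovers the density f of an object from its integrals along lines, that is, from its Radon transform Rf. To certify a statement about the whole image, for instance that the density nowhere exceeds a threshold, one needs a confidence region in the supremum norm. Each ray costs time and dose. It is therefore natural to ask how many rays such a region requires, and how they should be chosen.

Statistical theory for tomography mostly uses models in which every line contributes to the data, see Johnstone and Silverman (1990), Korostelev and Tsybakov (1993) and Cavalier (2000). Bissantz, Holzmann and Proksch (2014) constructed uniform confidence regions in the white noise model. They transferred them to a planar parallel-beam grid under smoothness and bandwidth conditions which make the discretization error negligible, and they regard the white noise model as a guide to realistic designs. Simultaneous inference from discrete data has since been studied by Proksch, Werner and Munk (2018) and Gätzner and Kirschner (2026), among others.

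In the numerical literature, Natterer (1980) and Rieder and Faridani (2003) obtained optimal L² error bounds over Sobolev classes. There a regular grid of M lines gives the resolution $M^{-1/2}$, just as M pixels do. Rathore (1994) and Katsevich (2023) analysed the error of discrete backprojection, and Stefanov (2018) showed that aliasing can displace features across the image. Functions which are invisible to a design are called ghosts, see Logan (1975) and Stefanov (2022). Random angles were used for sparse recovery by Alberti et al. (2023), and algorithms for choosing rays were proposed by Juditsky et al. (2023) and Dinh et al. (2026). To our knowledge, the optimal uniform accuracy over all random or all sequential designs has not been determined.

We determine both up to logarithmic factors for planar Hölder classes, and compare them with the best fixed design. For a Lipschitz image and noise-free data, the number of rays needed for half-width r is as follows, up to logarithms in the last two rows.

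| Choice of lines | Number of rays |
|---|---|
| deterministic, with or without feedback | $r^{-3}$ |
| random, without feedback | $r^{-9/4}$ |
| random, with feedback (two stages suffice) | $r^{-2}$ |

The result also bears on the general theory of linear problems. For deterministic algorithms on symmetric convex classes, feedback does not improve the order of the error (Bakhvalov, 1971). The corresponding question for randomized algorithms, see Novak (1996), remained open until Heinrich (2024) found polynomial gains for vector-valued means in $L_p$ spaces. Kunsch, Novak and Wnuk (2024) gave examples in sequence spaces. We show that such a gain occurs in CT, for a class and a loss for which point sampling gains nothing from either randomization or feedback.

Section 2 describes the model. The designs and confidence regions are constructed in Section 3, and the lower bounds are stated in Section 4. Section 5 contains all proofs. Constants in ≲ and ≍ depend only on β, the level α and fixed auxiliary choices.

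## 2 The Radon transform and the discrete model

### 2.1 Radon transform

Let D be the closed unit disc, $s_\theta=(\cos\theta,\sin\theta)$ and
$$Rf(\theta,u)=\int_{\mathbb R} f(us_\theta+ts_\theta^\perp)\,dt .$$
Write β = k + γ with an integer k ≥ 0 and 0 < γ ≤ 1. The norm $\|f\|_\beta$ is the sum of the suprema of the derivatives of order at most k and the γ-Hölder seminorms of those of order k, all taken over ℝ². We set
$$\mathcal H^\beta=\{f:\ \|f\|_\beta\le1,\ \operatorname{supp}f\subset D\}.$$
The Fourier transform is $\mathcal Ff(\xi)=\int f(y)e^{-i\xi\cdot y}dy$.

### 2.2 Designs and confidence regions

For M ≥ 2 we may take up to M observations
$$Y_m=Rf(\theta_m,u_m)+\sigma W_m, \tag{1}$$
where the $W_m$ are independent standard normal. Lines may be repeated. A design is

- *fixed* if the lines are deterministic;
- *random* if they are drawn in advance from an arbitrary joint distribution, independently of the noise;
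- *sequential* if each line may depend on the earlier observations and on auxiliary randomness.

Fix 0 < α < 1/2. The region $[\hat f(x)-r,\hat f(x)+r]$, x ∈ D, is *honest* if
$$\inf_{f\in\mathcal H^\beta}P_f\Big(\sup_{x\in D}|\hat f(x)-f(x)|\le r\Big)\ge1-\alpha .$$
The probability includes the randomness of the design. Let $w_{\rm fix}\ge w_{\rm ran}\ge w_{\rm seq}$ be the infimum of the honest half-widths r over all estimators and all designs of the respective type. The estimator $\hat f=0$ shows that these numbers are at most 1.

We assume throughout that $\epsilon=\sigma/\sqrt M\le1/2$. The white noise rate is
$$\rho=\big(\epsilon^2\log(1/\epsilon)\big)^{\beta/(2\beta+3)},$$
with ρ = 0 if σ = 0.

## 3 Estimation and uniform confidence regions

### 3.1 Fixed and random grids

Fix an even $F\in C_c^\infty(-1,1)$ with F = 1 on [−1/2, 1/2]. For 0 < δ ≤ 1 put L = log(2/δ), and define the filtered backprojection kernel by
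$$\mathcal FK_\delta(\tau)=|\tau|F(\delta\tau)/(4\pi).$$
Take $n_1\ge4/\delta$ angles $\theta_i=\theta_0+2\pi i/n_1$, and write $s_i=s_{\theta_i}$. In view i, observe all lines with $u_{ij}=(j+\tau_i)/\nu_i\in(-1,1)$, j ∈ ℤ. Following Bissantz et al. (2014), we set
$$\hat f(x)=\frac{2\pi}{n_1}\sum_{i=1}^{n_1}\frac1{\nu_i}\sum_jK_\delta(x\cdot s_i-u_{ij})Y_{ij}. \tag{2}$$
The *fixed grid* has $\theta_0=0$, $\tau_i=1/2$ and $\nu_i=n_2$. In the *random grid*, $\theta_0$, the $\tau_i$ and the $\nu_i$ are independent and uniform on [0, 2π], [0, 1] and $[n_2,2n_2]$, respectively. Both grids have at most $5n_1n_2$ lines.

**Theorem 1.** *For every β > 0, suitably tuned fixed and random grids give*
$$w_{\rm fix}\lesssim\rho+M^{-\frac{\beta^2}{2\beta+1}},\qquad w_{\rm ran}\lesssim\rho+M^{-\frac{\beta(2\beta+2)}{4\beta+5}}(\log M)^{\frac\beta{4\beta+5}} .$$

### 3.2 A scan in two stages

At resolution δ, the value f(x) is computed mainly from about 1/δ strips of width δ through x. The quadrature errors of these strips accumulate. Since R gains half a derivative in L², the strips cannot all be difficult. The difficult ones may, however, all pass through a few unknown points. The first scan serves to locate such points.

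Let 1/δ and n be integers, let $n_1=4/\delta$, and take $\theta_0$ uniform. A *cell* c = (i, k) consists of the angle $\theta_i$ and an interval $I_k=[k\delta,(k+1)\delta]\subset[-1,1]$. There are $8\delta^{-2}$ cells. Put
$$\kappa_c(x)=(1+|x\cdot s_i-k\delta|/\delta)^{-2},\qquad\text{so that}\quad\sum_c\kappa_c(x)\lesssim\delta^{-1}. \tag{3}$$
Let $\mathcal X$ be a δ-net of D with $O(\delta^{-2})$ points, and let $T=\lceil3\log_2(1/\delta)\rceil$.

*First scan.* In each cell, observe ⌈β⌉ + 1 equispaced positions n times each. Let $\hat P_c$ be the polynomial of degree at most ⌈β⌉ which interpolates the averages. Further, draw independent uniform points $U_{c1},\dots,U_{cT}$ in $I_k$, and observe each ⌈n/L⌉ times. With the resulting averages $\bar Y_{ct}$, put
$$\xi_{ct}=\delta^{-2\beta}\big(\bar Y_{ct}-\hat P_c(U_{ct})\big)^2.$$

*Allocation.* Masses $(\mu_x)_{x\in\mathcal X}$ define weights
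$$w_c=1+\sum_{x\in\mathcal X}\mu_x\kappa_c(x).$$
Start with $\mu_x=\delta$. For t = 1, …, T, double $\mu_x$ simultaneously at all x with
$$\hat\Lambda_t(x):=\sum_c\kappa_c(x)\,\xi_{ct}/w_c>2C_1L, \tag{4}$$
and then update the weights. If $\sum_cw_c>C_2\delta^{-2}$ at the end, reset all weights to 1. These rounds use only data from the first scan.

*Second scan.* In cell c, take one observation $Y'_{cm}$ at each of $N_c=\lceil nw_c\rceil$ new independent uniform points $U'_{cm}\in I_k$. The estimator is
$$\tilde f(x)=\frac{2\pi}{n_1}\sum_{c=(i,k)}\Big[\int_{I_k}K_\delta(x\cdot s_i-u)\hat P_c(u)\,du+\frac\delta{N_c}\sum_{m=1}^{N_c}K_\delta(x\cdot s_i-U'_{cm})\big(Y'_{cm}-\hat P_c(U'_{cm})\big)\Big].$$

**Theorem 2.** *For every β > 0 there are constants $C_1,C_2,C,\delta_0>0$ with the following property. If $\delta\le\delta_0$, $n\ge L^2$ and $\sigma^2L\le n\delta^{2\beta+1}$, then the two scans use at most $Cn\delta^{-2}$ observations, and $\tilde f\pm C\delta^\beta$ is honest. Consequently,*
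$$w_{\rm seq}\lesssim\rho+M^{-\beta/2}(\log M)^\beta .$$

**Remarks**

1. Interpolation as a control variate is classical. Allocating samples according to estimated norms is also the idea of Heinrich (2024). Here, estimating the variance of each cell separately is not enough, because a pilot sample misses narrow spikes. Rule (4) pools all cells through a point.
2. The doubling rule and its logarithmic potential are adapted from parallel algorithms for packing and covering programs (Luby and Nisan, 1993; Young, 2001).

## 4 Lower bounds

**Theorem 3.** *Let β > 0, M ≥ 2 and $\sigma\le\sqrt M/2$. Then*

*a.* $w_{\rm seq}\gtrsim\rho+M^{-\beta/2}$;

*b.* $w_{\rm ran}\gtrsim\rho+M^{-\frac{\beta(2\beta+2)}{4\beta+5}}(\log M)^{-3/2}$;

*c.* $w_{\rm fix}\gtrsim\rho+M^{-\frac{\beta^2}{2\beta+1}}$.

*If σ = 0, the bound in c. also holds for sequential designs without auxiliary randomness.*

For every β > 0 we have
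$$\frac{\beta^2}{2\beta+1}<\frac{\beta(2\beta+2)}{4\beta+5}<\frac\beta2 .$$
The three types of design are therefore separated by powers of M when σ = 0, and also when σ is at most a sufficiently high negative power of M. Comparing these exponents with β/(2β+3) gives the following consequence for a constant noise level.

**Corollary 4.** *Let σ > 0 be fixed and M → ∞. Then $w_{\rm fix}\asymp\rho$ if and only if β ≥ 1/2, whereas $w_{\rm ran}\asymp w_{\rm seq}\asymp\rho$ for every β > 0.*

The order of $w_{\rm fix}$ is exact. For $w_{\rm ran}$ and $w_{\rm seq}$ we have not determined the power of the logarithm in the sampling term. All results concern ideal lines in the plane, with known β and σ. Detectors which average over strips form a different model.

## 5 Proofs

Three standard facts are used repeatedly.

(i) The Fourier transform of $Rf(\theta,\cdot)$ at τ equals $\mathcal Ff(\tau s_\theta)$ (projection theorem). Two integrations by parts give $|K_\delta^{(j)}(u)|\lesssim\delta^{-2-j}(1+|u|/\delta)^{-2}$.

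(ii) Define $f_\delta$ by $\mathcal Ff_\delta(\xi)=F(\delta|\xi|)\mathcal Ff(\xi)$. The corresponding convolution kernel is a Schwartz function whose moments of positive order vanish. Hence, for $f\in\mathcal H^\beta$ and λ ≥ 1,
$$|f-f_\delta|(y)\lesssim\delta^\beta(1+|y|)^{-3},\qquad\int_{|\xi|\ge\lambda}|\mathcal Ff|^2\lesssim\lambda^{-2\beta}. \tag{5}$$

(iii) Let Z be a centred continuous process on D. If Z(x) is sub-Gaussian with scale A, and Z(x) − Z(x′) with scale A|x − x′|/δ, then Dudley's entropy bound gives $E\sup|Z|\lesssim A\sqrt{\log(2/\delta)}$.

In the upper bounds we may assume that M is large and δ is small, since the widths are at most 1. The sampling terms of the lower bounds need only be proved for large M, by monotonicity in M.

### 5.1 Proof of Theorem 1

Let
$$B_\delta f(x)=\frac{2\pi}{n_1}\sum_i\int K_\delta(x\cdot s_i-u)Rf(\theta_i,u)\,du=\int f(y)\,\frac{2\pi}{n_1}\sum_iK_\delta((x-y)\cdot s_i)\,dy .$$
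For |z| ≤ 2, the function $\theta\mapsto K_\delta(z\cdot s_\theta)$ is entire and is $O(\delta^{-2}e^{3/\delta})$ for |Im θ| ≤ 1. Its k-th Fourier coefficient is therefore $O(\delta^{-2}e^{3/\delta-|k|})$. Since $n_1\ge4/\delta$, replacing the angular sum by the integral causes an error $O(\delta^{-2}e^{-1/\delta})$. The integral yields $f_\delta(x)$. Thus, for every $\theta_0$,
$$\sup_D|B_\delta f-f|\lesssim\delta^\beta. \tag{6}$$

We take $n_1=\lceil4/\delta\rceil$ and $n_2=\lfloor M/(5n_1)\rfloor\asymp M\delta$. Both choices of δ below satisfy $\delta\ge\rho^{1/\beta}$ and $n_2\delta\ge1$. By (i) and (iii), the noise part of (2) has expected supremum
$$\lesssim\epsilon\,\delta^{-3/2}\sqrt L\lesssim\delta^\beta .$$
The remaining part of $\hat f-B_\delta f$ is $(2\pi/n_1)\sum_ie_i(x)$, where
$$e_i(x)=\nu_i^{-1}\sum_{j\in\mathbb Z}g(u_{ij})-\int g,\qquad g(u)=K_\delta(x\cdot s_i-u)Rf(\theta_i,u).$$

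*Fixed grid.* If f is replaced by $f_{1/n_2}$, then g has spectrum in $[-2n_2,2n_2]$, and $e_i=0$ by Poisson summation. By (i) and (5), the replacement changes $e_i$ by $O(\delta^{-1}n_2^{-\beta})$. This is $O(\delta^\beta)$ for
$$\delta=\max\{\rho^{1/\beta},M^{-\beta/(2\beta+1)}\}.$$

*Random grid.* Put
$$a_i=\delta^{-1}\sum_{l\ne0}\int_{|\tau|\le1/\delta}|\mathcal Ff((2\pi l\nu_i+\tau)s_i)|\,d\tau .$$
The random point $(2\pi l\nu_i+\tau)s_i$ has modulus at least $|l|n_2$ and a density on ℝ² which is $O((ln_2)^{-2})$. By (5) and Minkowski's inequality,
$$(Ea_i^2)^{1/2}\lesssim\delta^{-2}\sum_{l\ge1}(ln_2)^{-\beta-1}\lesssim\delta^{-2}n_2^{-\beta-1}.$$
By (i), $\sum_{l\neq0}|\mathcal Fg(2\pi l\nu_i)|\lesssim a_i$, which is almost surely finite. Poisson summation gives
$$e_i(x)=\sum_{l\ne0}\mathcal Fg(2\pi l\nu_i)e^{2\pi il\tau_i}.$$
Given $\theta_0$ and the $\nu_i$, the $e_i$ are independent and centred, with $|e_i|\lesssim a_i$ and $|\nabla e_i|\lesssim a_i/\delta$. Hoeffding's inequality and (iii) yield
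$$E\sup_D\Big|\frac1{n_1}\sum_ie_i\Big|\lesssim n_1^{-1/2}\delta^{-2}n_2^{-\beta-1}\sqrt L\asymp\delta^{-\beta-5/2}M^{-\beta-1}\sqrt L .$$
This is $O(\delta^\beta)$ for
$$\delta=\max\{\rho^{1/\beta},(M^{-2\beta-2}\log M)^{1/(4\beta+5)}\}.$$
In both cases Markov's inequality completes the proof. □

### 5.2 Proof of Theorem 2

*Step 1: the total variance is small.* Let $P_c$ be the interpolant of the noise-free values, and put
$$a_c=\delta^{-\beta}\sup_{I_k}|Rf(\theta_i,\cdot)-P_c|.$$
Since $Rf(\theta_i,\cdot)$ has bounded Hölder norm of order β, we have $a_c\lesssim1$. We claim that
$$E\sum_ca_c^2\lesssim\delta^{-1}. \tag{7}$$

Write $f=\sum_\lambda f^\lambda$ over λ = 1, 2, 4, …, with $f^1=f_1$ and $f^\lambda=f_{1/\lambda}-f_{2/\lambda}$ otherwise. The function $g_\lambda=Rf^\lambda(\theta_i,\cdot)$ has spectrum in [−λ, λ]. As $\theta_i$ is uniform, (i) and (5) give
$$E\|g_\lambda\|_2^2\lesssim\int|\xi|^{-1}|\mathcal Ff^\lambda(\xi)|^2d\xi\lesssim\lambda^{-2\beta-1}.$$
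For any h with spectrum in [−λ, λ],
$$\sum_k\sup_{I_k}|h|^2\le\delta^{-1}\|h\|_2^2+2\|h\|_2\|h'\|_2\le(\delta^{-1}+2\lambda)\|h\|_2^2 .$$
Let d = ⌈β⌉ + 1. The interpolation error of $g_\lambda$ on $I_k$ is bounded by a multiple of $\sup_{I_k}|g_\lambda|$, and also by $\delta^d\sup_{I_k}|g_\lambda^{(d)}|$. Hence
$$\delta^\beta\Big(E\sum_ka_{(i,k)}^2\Big)^{1/2}\lesssim\sum_{\lambda\le1/\delta}(\lambda\delta)^d\delta^{-1/2}\lambda^{-\beta-1/2}+\sum_{\lambda>1/\delta}\lambda^{-\beta}\lesssim\delta^\beta .$$
Summing over i proves (7).

The averaged noise at each interpolation node has variance at most $\delta^{2\beta+1}/L$. With probability 1 − o(1) as δ → 0, it is $O(\delta^{\beta+1/2})$ at all nodes. Put
$$r_c=\delta^{-\beta}\big(Rf(\theta_i,\cdot)-\hat P_c\big),\qquad v_c=\delta^{-1}\int_{I_k}r_c^2 .$$
Then $|r_c|\lesssim a_c+\sqrt\delta$ on $I_k$. By (7), with probability at least 1 − α/3,
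$$\max_c\sup_{I_k}|r_c|\lesssim1,\qquad\sum_cv_c\lesssim\delta^{-1}. \tag{8}$$
From now on we condition on $\theta_0$ and the $\hat P_c$, and assume (8).

*Step 2: the allocation.* For given weights, define the *load* at x by
$$\Lambda(x)=\sum_c\kappa_c(x)v_c/w_c .$$
Let $\Lambda_t$ be the load at the start of round t. The weights at that time are independent of the $U_{ct}$. Given these weights, $\sum_c\kappa_c(x)r_c(U_{ct})^2/w_c$ is a sum of independent, nonnegative, uniformly bounded variables with mean $\Lambda_t(x)$. By Bernstein's inequality it lies between $\Lambda_t(x)/2-O(L)$ and $2\Lambda_t(x)+O(L)$, with probability at least $1-\delta^{10}$.

Moreover, $\xi_{ct}=(r_c(U_{ct})+\eta_{ct})^2$, where $\eta_{ct}$ is centred normal with variance at most δ. With probability 1 − o(1), all $\eta_{ct}^2$ are O(δL). Using (3) and a union bound, we find $C_1$ such that, with probability 1 − o(1),
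$$\Lambda_t(x)/4-C_1L\le\hat\Lambda_t(x)\le4\Lambda_t(x)+C_1L\qquad\text{for all }x\in\mathcal X,\ t\le T. \tag{9}$$

Assume (9). If $\mu_x$ is not doubled in some round, then $\Lambda_t(x)\le12C_1L$ in that round, and loads never increase. If $\mu_x$ is doubled in every round, then finally $\mu_x\ge\delta^{-2}$, so that $\Lambda(x)\le\sum_cv_c/\mu_x\lesssim1$. Since $\kappa_c(x)\asymp\kappa_c(x')$ for |x − x′| ≤ δ, the weights after round T satisfy
$$\sup_{x\in D}\Lambda(x)\lesssim L. \tag{10}$$

To bound their sum, consider $\Psi=\sum_cv_c\log w_c\ge0$. In each round the increments satisfy $0\le\Delta w_c\le w_c$. By (9), doubling occurs only where $\Lambda_t(x)\ge C_1L/4$. Therefore
$$\Delta\Psi\ge\frac12\sum_cv_c\frac{\Delta w_c}{w_c}=\frac12\sum_x\Lambda_t(x)\,\Delta\mu_x\ge\frac{C_1L}8\sum_x\Delta\mu_x .$$
At all times $w_c\lesssim\delta^{-4}$, so $\Psi\lesssim L/\delta$ by (8). The initial total mass is O(1/δ), and hence so is the final total mass. By (3), $\sum_cw_c\le C_2\delta^{-2}$ for a suitable $C_2$. Thus the weights are not reset.

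Whatever the data, each of the two scans uses $O(n\delta^{-2})$ observations.

*Step 3: the second scan.* Given the first scan, $\tilde f$ has mean $B_\delta f$. The coefficient of $Y'_{cm}$ in $\tilde f(x)$ is $O(\kappa_c(x)/N_c)$, and its gradient is $O(\delta^{-1}\kappa_c(x)/N_c)$.

The Gaussian part of $\tilde f(x)-B_\delta f(x)$ has variance $\lesssim\sigma^2/(n\delta)\le\delta^{2\beta}/L$. By (iii), its supremum is $O(\delta^\beta)$ with probability at least 1 − α/3.

The other part is a sum of independent centred terms of size $O(\delta^\beta/n)$. By (10), its variance is
$$\lesssim\delta^{2\beta}\sum_c\kappa_c(x)^2v_c/N_c\lesssim\delta^{2\beta}L/n .$$
Since $n\ge L^2$, Bernstein's inequality shows that this part is $O(\delta^\beta)$ with probability at least $1-\delta^{10}$. Its Lipschitz constant in x is $O(\delta^{\beta-2})$, so a union bound over a δ²-net makes the estimate uniform on D. Together with (6), this proves honesty for small δ.

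For the last assertion, take δ comparable to a large multiple of $\rho^{1/\beta}+M^{-1/2}\log M$, and $n=\lfloor M\delta^2/C\rfloor$. □

### 5.3 Proof of Theorem 3a

Let $x_1,\dots,x_J$ be the points of bℤ² with $|x_j|\le1/2$, so that $J\asymp b^{-2}$ for small b. Fix a smooth φ supported in {|y| < 1/2} with φ(0) = 1. For a small constant $c_0$,
$$f_a=c_0b^\beta\sum_ja_j\,\varphi((\cdot-x_j)/b)\in\mathcal H^\beta\qquad\text{whenever }\max_j|a_j|\le1 .$$

*The noise term.* Let σ > 0 and suppose that $r<c_0b^\beta$ is honest. For $a\in\{\pm1\}^J$, the events $A_a=\{\sup_D|\hat f-f_a|\le r\}$ are disjoint, and $P_a(A_a)\ge1/2$. Let $a^j$ be a with its j-th sign reversed. The data processing inequality gives
$$\mathrm{KL}(P_a,P_{a^j})\ge-\tfrac12\log P_{a^j}(A_a)-\log2 .$$
The average of $P_{a^j}(A_a)$ over (a, j) equals that of $P_a(A_{a^j})$, which is at most 1/J. By Jensen's inequality, the average divergence is at least $\frac12\log J-\log2$.

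On the other hand, any line meets O(1/b) bumps, and its integral over each is $O(b^{\beta+1})$. By the chain rule, for any sequential design the average divergence is $O(b^{2\beta+3}/\epsilon^2)$. The two bounds contradict each other if b is a small multiple of $\rho^{1/\beta}$.

*The sampling term.* We use the Gaussian prior method, see Heinrich (1992). Choose $b\asymp M^{-1/2}$ with J ≥ 2M. Let $a=\zeta/(2\sqrt{\log J})$, with ζ standard normal in $\mathbb R^J$. Then $f_a\in\mathcal H^\beta$ with probability 1 − o(1).

Condition on the auxiliary randomness, the noise variables and the data. This fixes at most M successively chosen linear functionals of ζ. The conditional law of ζ is therefore normal, and its covariance Π is an orthogonal projection of rank at least J/2.

At least J/3 indices have $\Pi_{jj}\ge1/4$. Each row of Π has at most 64 entries of modulus above 1/8. Hence there are ≳ J coordinates whose pairwise differences have variance at least 1/4. By Sudakov's minoration and Gaussian concentration, the centred conditional vector has maximum norm $\gtrsim\sqrt{\log J}$ with probability 1 − o(1). By Anderson's inequality, the same holds for the error of any estimator of ζ. Thus $r\gtrsim b^\beta$. □

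### 5.4 Interpolation of line integrals

Parts b. and c. need large ghosts for arbitrary sets of lines, however clustered. We first work in coordinates (t, z), and describe non-vertical lines by v = (p, q), with
$$XG(p,q)=\int G(t,p+qt)\,dt .$$
Let $\|G\|_{\gamma,A}$ be the supremum over (t, z) of $(1+|z|)^A$ times the Hölder norm of order γ of G on the unit disc about (t, z). For functions of v, put
$$|H|_k=\max_{|\mathbf j|\le k}\sup_v(1+|v|)^k|\partial^{\mathbf j}H(v)| .$$
A finite set V ⊂ ℝ² is called *N-sparse* if
$$\#\{v\in V:|v|\le\lambda\}\le N\lambda^3\qquad\text{for all }\lambda\ge1 .$$

**Lemma 5.** *For every integer A ≥ 2 there is an integer k with the following property. Let N ≥ 1, let V be N-sparse, and let H be real with $|H|_k<\infty$. Then there is a real function G, supported in {1/8 ≤ t ≤ 1/2}, such that XG = H on V, $\int G(t,z)\,dz=0$ for every t, and*
$$\|G\|_{\gamma,A}\le C_{\gamma,A}\,N^\gamma|H|_k\qquad(0<\gamma\le A).$$

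*Proof. Step 1: a multiplier.* We use a product of a kind familiar from Turán's power sum method, see Montgomery (1994, Chapter 5). Given Q ≥ 1 and at most n real numbers $z_l$, put $r=e^{-2/n}$ and
$$m(z)=1-\prod_l\frac{1-e^{iQ(z-z_l)}}{1-re^{iQ(z-z_l)}} .$$
On the circle $|\zeta|=r^{-1/2}$ we have $|1-\zeta|/|1-r\zeta|=r^{-1/2}$. Hence m is a holomorphic function of $\zeta=e^{iQz}$ on $|\zeta|\le e^{1/n}$. It is bounded there by 1 + e < 4, and it vanishes at ζ = 0. Cauchy's estimates give, for real z,
$$m(z_l)=1,\qquad|m^{(j)}(z)|\le4\,j!\,(nQ)^j,\qquad m(z)=\sum_{j\ge1}c_je^{ijQz},\quad|c_j|\le4e^{-j/n}. \tag{11}$$

*Step 2: one atom.* Fix $\omega\in C_c^\infty((-1,1)^2)$ with $\sum_{\nu\in\mathbb Z^2}\omega(v-\nu)^2=1$. Consider
$$a(v)=\omega(v-\nu)e^{i\nu'\cdot v},\qquad\nu,\nu'\in\mathbb Z^2,$$
and put $\lambda=\lambda_0(1+|\nu|+|\nu'|)$, with a large $\lambda_0$ to be fixed later. For τ ∈ [1/4, 3/8], let $m_\tau$ be the multiplier for the numbers p + qτ, (p, q) ∈ V ∩ supp a, with $n=\lceil N\lambda^3\rceil$ and Q = λ². Then
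$$h_\tau(p,q)=a(p,q)\,m_\tau(p+q\tau)$$
agrees with a on V.

Choose $\chi\in C_c^\infty(1/8,1/2)$ with χ = 1 on [3/16, 7/16], and set
$$U_\tau(t,z)=\frac{\chi(t)}{2\pi i}\,\partial_z\int a(z-qt,q)\,m_\tau(z+q(\tau-t))\,dq .$$
Let P be the operator which multiplies the Fourier transform in z by F(ξ). Define $G_a$ as the average of $U_\tau-PU_\tau$ over τ ∈ [1/4, 3/8], and $E_a$ as the average of $h_\tau$ minus $XG_a$. Then $\int G_a\,dz=0$, and $a=XG_a+E_a$ on V.

*Step 3: the remainder.* The Fourier transform of $U_\tau$ in z is $\chi(t)\,\xi\,\mathcal Fh_\tau(\xi,\xi t)/(2\pi)$. The substitution η = ξt shows that
$$\mathcal F[X(U_\tau-PU_\tau)]=S\cdot\mathcal Fh_\tau,\qquad S(\xi,\eta)=\operatorname{sgn}(\xi)\,(1-F(\xi))\,\chi(\eta/\xi).$$
All derivatives of S are bounded. For each j ≥ 1, S = 1 on the disc of radius jQ/100 about jQ(1, τ). By (11),
$$\mathcal Fh_\tau=\sum_{j\ge1}c_j\,\mathcal Fa\big(\cdot-jQ(1,\tau)\big).$$
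For every B we have $|\partial^{\mathbf j}\mathcal Fa(\zeta)|\lesssim\lambda^{|\mathbf j|}(1+|\zeta-\nu'|)^{-B}$, and $|\nu'|\le\lambda=\sqrt Q$. So the j-th term contributes $O((jQ)^{-2})$ to any given Schwartz seminorm of $(1-S)\mathcal Fh_\tau$. The same holds for $\chi(t)F(\xi)\,\xi\,\mathcal Fh_\tau(\xi,\xi t)$. Summing over j, we obtain:
$$\text{every Schwartz seminorm of }E_a\text{ and of }PU_\tau\text{ is }O(\lambda^{-1}), \tag{12}$$
uniformly in a, τ, N and V.

*Step 4: the size of $G_a$.* The function $U_\tau$ vanishes for |z| > 2λ. Each derivative $\partial^{\mathbf j}U_\tau$ is a sum of integrals
$$\int b(t,z,q)\,m_\tau^{(l)}(z+q(\tau-t))\,dq,\qquad l\le|\mathbf j|+1,$$
where b is supported in |q| ≤ λ and has derivatives bounded by powers of λ. By (11), such an integral is $O(\lambda^CN^l)$. After l integrations by parts in q, it is also $O(\lambda^C|\tau-t|^{-l})$. With $d(t)=|t-\tau|+1/N$, we conclude that
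$$|\partial^{\mathbf j}U_\tau(t,z)|\lesssim\lambda^Cd(t)^{-1-|\mathbf j|},\qquad|\mathbf j|\le A .$$

Write $\gamma=|\mathbf j|+\gamma'$ with 0 < γ′ ≤ 1. For y = (t, z) and y′ = (t′, z′) it follows that
$$|\partial^{\mathbf j}U_\tau(y)-\partial^{\mathbf j}U_\tau(y')|\lesssim\lambda^C|y-y'|^{\gamma'}\big(d(t)^{-1-\gamma}+d(t')^{-1-\gamma}\big).$$
Indeed, use the mean value theorem if $|y-y'|\le\frac12\max(d(t),d(t'))$, and bound the two terms separately otherwise. Since $\int d(t)^{-1-\gamma}d\tau\lesssim N^\gamma$, averaging over τ saves one factor N. With (12), we get
$$\|G_a\|_{\gamma,A}\lesssim\lambda^{C'}N^\gamma,$$
where C′ depends only on A.

*Step 5: iteration.* Expand each ω(· − ν)H in a Fourier series of period 2π. For k large enough, this gives
$$H=\sum c_{\nu\nu'}a_{\nu\nu'},\qquad\sum|c_{\nu\nu'}|(1+|\nu|+|\nu'|)^{C'}\le C''|H|_k .$$
By (12) we can now fix $\lambda_0$ such that $|E_a|_k\le1/(2C'')$ for all atoms. Put $G'=\sum c_{\nu\nu'}G_{a_{\nu\nu'}}$ and $H'=\sum c_{\nu\nu'}E_{a_{\nu\nu'}}$. Then
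$$H=XG'+H'\ \text{ on }V,\qquad|H'|_k\le\tfrac12|H|_k,\qquad\|G'\|_{\gamma,A}\lesssim N^\gamma|H|_k .$$
Repeat the construction with H′, sum the geometric series and take real parts. □

The function G has tails in z. The next lemma removes them while keeping the observed integrals exactly. It uses the Helgason–Ludwig theorem (Natterer, 1986, Theorem II.4.2), which states the following. Let h be smooth, satisfy h(θ + π, −u) = h(θ, u), and vanish for |u| ≥ a. Suppose that $\int u^jh(\theta,u)\,du$ is a homogeneous polynomial of degree j in $s_\theta$ for each j ≥ 0. Then h = Rg for a smooth g supported in {|y| ≤ a}.

**Lemma 6.** *Let k ≥ 1 and l = 2k + 9. Let $f^0$ be continuous and supported in {|y| ≤ 7/8}, and let $e\in C^l$ satisfy $|\partial^{\mathbf j}e(y)|\le\eta(1+|y|)^{-l-2}$ for $|\mathbf j|\le l$. Suppose that both are real and that $R(f^0+e)=0$ on a set of at most M lines. Then there is a real g supported in D such that $R(f^0+g)=0$ on these lines and $\|g\|_{C^k}\lesssim M^{k+3}\eta$.*

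*Proof.* Let H be Re multiplied by an even function in $C_c^\infty(-1,1)$ of the variable u which equals 1 on [−7/8, 7/8]. Then $H=-Rf^0$ on the given lines, and $\|H\|_{C^l}\lesssim\eta$. Write $H=\sum_nH_n(u)e^{in\theta}$. Each $H_n$ has the parity of n, and $\|H_n\|_2\lesssim\eta|n|^{-l}$ for n ≠ 0.

For n ≠ 0, choose an even $\chi_n\in C_c^\infty(-1,1)$ with values in [0, 1] such that

- $\chi_n$ vanishes at the u-coordinates of the given lines;
- $\chi_n=1$ on [−1, 1] outside a set of measure at most $n^{-2}$;
- $|\chi_n^{(j)}|\lesssim(Mn^2)^j$.

For polynomials P of degree less than |n|, the Legendre expansion gives $\|P\|_\infty^2\le\frac12n^2\|P\|_2^2$ on [−1, 1]. Hence $\int\chi_n|P|^2\ge\frac12\|P\|_2^2$. There is thus a unique such polynomial $P_n$ for which $H_n-\chi_nP_n$ is orthogonal to all polynomials of degree less than |n|. It has the parity of n and satisfies $\|P_n\|_2\le2\|H_n\|_2$. By Markov's inequality for polynomials,
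$$\|\chi_nP_n\|_{C^{k+3}}\lesssim(Mn^2)^{k+3}|n|^{1-l}\eta=M^{k+3}\eta\,n^{-2}.$$

The function $h=H-\sum_{n\ne0}\chi_nP_ne^{in\theta}$ equals H on the given lines. Its first k + 3 derivatives in u are $O(M^{k+3}\eta)$. Its j-th moment contains only harmonics with |n| ≤ j and n ≡ j (mod 2), so the moment conditions hold.

Define $\mathcal Fg(\tau s_\theta)$ as the Fourier transform of h(θ, ·) at τ. Then $|\mathcal Fg(\xi)|\lesssim M^{k+3}\eta(1+|\xi|)^{-k-3}$, which gives the bound on g. Mollifying h in θ and u with even kernels preserves the symmetry and the moment conditions. The corresponding functions converge uniformly to g. The Helgason–Ludwig theorem therefore shows that supp g ⊂ D and Rg = h. Finally, take the real part. □

### 5.5 Ghosts which focus at a point

Let J = 1/b be a large integer, let $1\le N\le b^{-1/\beta}$, and suppose that $M\le Nb^{-2}$. For |x| ≤ 1/4 and $e_j=s_{\pi j/J}$, j = 1, …, J, introduce the affine coordinates
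$$\Phi_j(y)=(t,z)=\big((y-x)\cdot e_j,\ (y-x)\cdot e_j^\perp/b\big).$$
Call j *good* if the design lines which are not vertical in these coordinates form an N-sparse set. Put $k_0=\lceil\beta\rceil+4$.

**Lemma 7.** *There is a function $\psi\in C_c^\infty((-\frac12,\frac12)\times(-1,1))$, depending only on β and with ψ(0) = 1, such that the following holds for small b.*

*a. For every random design there is a nonrandom point x, |x| ≤ 1/4, such that at least J/2 indices are good with probability at least $1-CMb^2/N$.*

*b. For every such point and every set of at most M lines there is a function*
$$f^*=\sum_{j\ \rm good}(\psi-G_j)\circ\Phi_j+g \tag{13}$$
*whose integrals over all these lines vanish. Here g is supported in D with $\|g\|_{C^{k_0}}\le1$. Each $G_j$ is supported in $\{\frac18\le t\le\frac12,\ |z|\le\frac1{16b}\}$, and $\|G_j\|_{\gamma,4}\lesssim N^\gamma$ for γ ∈ {β, β + 2}.*

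*c. If $U_1,\dots,U_J$ are supported in $\{\frac1{16}\le t\le\frac9{16}\}$, then*
$$\Big\|\sum_jU_j\circ\Phi_j\Big\|_\beta\lesssim b^{-\beta}\max_j\|U_j\|_{\beta,2}.$$

*Proof.* a. Choose x and j uniformly and independently. A line with |(p, q)| ≤ λ passes within λb of x and makes an angle of at most λb with $e_j$. For a given line and λ ≥ 1, this has probability O(λ²b²). If j is not good, then for some λ ∈ {1, 2, 4, …} more than Nλ³/8 lines have this property. By Markov's inequality, this has probability
$$\lesssim\sum_\lambda\frac{M\lambda^2b^2}{N\lambda^3}\lesssim\frac{Mb^2}N .$$
By Fubini's theorem, there is an x for which the expected fraction of indices that are not good is O(Mb²/N). Another application of Markov's inequality proves a.

b. Let $l=2k_0+9$, let A ≥ l + 2 be large, and take k from Lemma 5. Choose $\psi(t,z)=\chi_0(t)\varphi^{(k)}(z)$, with smooth compactly supported $\chi_0$ and φ and with ψ(0) = 1. The function Xψ vanishes unless |p| ≤ 1 + |q|. Integrating by parts k times in t shows that $|X\psi|_k<\infty$.

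For good j, Lemma 5 with H = Xψ gives a function $G_j^0$ such that $(\psi-G_j^0)\circ\Phi_j$ integrates to zero over all design lines. Vertical lines are included, since both functions have zero integrals in z.

Put $G_j=F(16bz)G_j^0$. The function $f^0=\sum_{j\ \rm good}(\psi-G_j)\circ\Phi_j$ is supported in {|y| ≤ 7/8}. The discarded tails $e=\sum_{j\ \rm good}(G_j-G_j^0)\circ\Phi_j$ live where |z| ≥ 1/(32b), and there |z| ≳ (1 + |y|)/b. So e satisfies the hypothesis of Lemma 6 with $\eta\lesssim b^{A-l-1}N^{l+1}$. Since M and N are bounded by fixed powers of 1/b, we can choose A, depending only on β, such that $M^{k_0+3}\eta\to0$ as b → 0. Lemma 6 now provides g.

c. After dilation by b, the linear part of $\Phi_j$ has norm at most 1. On the disc of radius b about y, the dilated Hölder norm of the j-th summand is therefore
$$\lesssim\|U_j\|_{\beta,2}\,\big(1+|(y-x)\cdot e_j^\perp|/b\big)^{-2}.$$
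All summands vanish on this disc unless |y − x| ≥ 1/20. In that case the last factors have a bounded sum, because the directions are spaced by πb. Undoing the dilation costs a factor $b^{-\beta}$. □

### 5.6 Proof of Theorem 3b and 3c

By part a., only the sampling terms remain. Note that $f^*(x)\ge J/2-1$ in (13) whenever at least J/2 indices are good.

*Fixed designs.* Take $N=b^{-1/\beta}$ and $b\asymp M^{-\beta/(2\beta+1)}$, with Mb²/N a small constant. By Lemma 7 there are a point x and a ghost $f^*$ with
$$f^*(x)\gtrsim b^{-1},\qquad\|f^*\|_\beta\lesssim Jb^{-\beta}+(N/b)^\beta\lesssim b^{-1-\beta}.$$
The functions $\pm f^*/\|f^*\|_\beta\in\mathcal H^\beta$ produce the same distribution of the data. As α < 1/2, honesty forces $r\gtrsim b^\beta$.

For σ = 0 and a deterministic sequential design, apply this argument to the lines selected when f = 0. The two functions lead to the same lines and the same data. This proves c.

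*Random designs.* The ghost now depends on the realized design, while the image must not. We therefore construct a single Gaussian prior under which all the ghosts (13) are plausible. Put L = log(2/b) and
$$N=(b^{-1/2}L^{-2})^{1/(\beta+1)},\qquad b\asymp M^{-\frac{2\beta+2}{4\beta+5}}(\log M)^{-\frac4{4\beta+5}},$$
with Mb²/N so small that the probability in Lemma 7a is at least 7/8. Fix the point x given there.

Let Ξ be the centred Gaussian field on ℝ², 2π-periodic in both variables, whose real Fourier coefficients are independent with standard deviations
$$(1+|\nu|)^{-\beta-1}\log^{-2}(2+|\nu|),\qquad\nu\in\mathbb Z^2 .$$
Its dyadic block of frequency $2^m$ has expected supremum $O(2^{-m\beta}m^{-3/2})$. Bernstein's inequality for trigonometric polynomials gives $E\|\Xi\|_\beta<\infty$.

Suppose that a periodic function h satisfies $\|h\|_\gamma\le N^\gamma$ for γ ∈ {β, β + 2}. Its m-th dyadic block has L² norm $\lesssim\min_\gamma(N2^{-m})^\gamma$. Hence its Cameron–Martin norm with respect to Ξ is
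$$\lesssim N^{\beta+1}L^2=b^{-1/2}. \tag{14}$$

Choose $\chi_1\in C_c^\infty(\frac1{16},\frac9{16})$ equal to 1 on [1/8, 1/2], and $\omega_1\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\omega_1(z-k)^2=1$. With independent copies $\Xi_{jk}$ of Ξ, put
$$Z_j(t,z)=\chi_1(t)\sum_{|k|\le1+1/(16b)}(1+|k|)^{-2}\omega_1(z-k)\,\Xi_{jk}(t,z).$$
Let $Z_0$ be centred Gaussian, with Cameron–Martin space the functions in the Sobolev space $H^{k_0}(\mathbb R^2)$ which are supported in D. The embedding of this space into $H^{k_0-2}$ is Hilbert–Schmidt, and $k_0-2>\beta+1$. Hence $E\|Z_0\|_\beta<\infty$. With standard normal $\zeta_j$, and all ingredients independent, define
$$Z=\sum_{j=1}^J\zeta_j\,\psi\circ\Phi_j+b^{-1/2}\sum_{j=1}^JZ_j\circ\Phi_j+Z_0 .$$
This field is supported in D.

The derivatives of order m of the first sum have expected supremum $O(b^{-1/2-m}\sqrt L)$, by (iii). For the second sum we use Lemma 7c and the bound $E\max_{j,k}\|\Xi_{jk}\|_\beta\lesssim\sqrt L$, which follows from Gaussian concentration. Thus
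$$B:=E\|Z\|_\beta\lesssim b^{-1/2-\beta}\sqrt L .$$
We take f = Z/(8B), independently of the design. Then $f\in\mathcal H^\beta$ with probability at least 7/8, so an honest half-width r satisfies
$$P\big(|\hat f(x)-f(x)|\le r\big)\ge7/16. \tag{15}$$

Now fix a realized design with at least J/2 good indices. The field Z is a linear image of the Gaussian family $((\zeta_j),(\Xi_{jk}),Z_0)$. The ghost (13) is the image of a deterministic element $\mathbf h$, obtained as follows:

- $Z_0$ is replaced by g;
- for good j, $\zeta_j$ is replaced by 1, and $\Xi_{jk}$ by the periodic extension of $-b^{1/2}(1+|k|)^2\omega_1(z-k)G_j$;
- all other components are zero.

By Lemma 7b and (14), the (j, k) component has Cameron–Martin norm $O((1+|k|)^{-2})$. Therefore $\|\mathbf h\|^2\lesssim J$.

Splitting off the Gaussian coordinate in the direction $\mathbf h$, we can write
$$Z=\zeta f^*/\|\mathbf h\|+Z',$$
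where ζ is standard normal and independent of Z′. The data do not depend on ζ, because $f^*$ is a ghost. Given Z′ and the noise, f(x) is thus normal with standard deviation
$$\frac{f^*(x)}{8B\|\mathbf h\|}\gtrsim\frac{b^{-1}}{b^{-1/2-\beta}\sqrt L\cdot b^{-1/2}}=\frac{b^\beta}{\sqrt L}.$$
Integrating over the design shows that the probability in (15) is at most $1/8+Crb^{-\beta}\sqrt L$. Hence
$$r\gtrsim b^\beta L^{-1/2}\gtrsim M^{-\frac{\beta(2\beta+2)}{4\beta+5}}(\log M)^{-3/2},$$
which proves b. □
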